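\documentclass[aps,pre,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Df}{\Delta_{\mathrm{fold}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Uninformed Participants Can Postpone the Fold of Compromise\\ for Exponentially Many Turns of the Conflict Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the network model of collective decision-making of Colombo, Eyrea Iraz\'u, Schaposnik and Unwin, compromise is lost at a fold as the angle $\Delta$ between two preferred directions is ramped up. We ask how far this fold can be postponed in undirected networks of $N$ agents with attractive sinusoidal alignment. No fold occurs for $\Delta<\pi$, so we let one direction keep turning and measure $\Delta$ as an accumulated angle. A signed Laplacian attached to the minimum cut decides whether the compromise branch is stable for all $\Delta$. If it is not, stability is lost by $\Delta=\pi4^N$. Our main result is that exponential growth does occur. We construct unweighted networks of bounded degree whose branch ends in a nondegenerate saddle-node at $\Delta\ge2^{cN}$, whereas a uniform path gives only $(N+1)\pi/2$. The uninformed agents of these networks run a reversible counter. Until the last turn, the stability margin is independent of $N$. For damping in a fixed positive range, so is the ramp speed at which the dynamics follows this part of the branch.
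\end{abstract}

\maketitle

\section{Introduction}

A group whose informed members prefer different directions may adopt one of them, split, or settle on a compromise. Experiments and models show that the outcome also depends on the members who prefer nothing~\cite{couzin2005,couzin2011,leonard2012}. Colombo, Eyrea Iraz\'u, Schaposnik and Unwin~\cite{colombo} recently studied this effect in a damped alignment network. In their account, compromise ends in a saddle-node at a conflict angle $\Df$. Under a ramp of speed $v$, the damping $\Gamma_{\rm eff}$ of the critical mode delays the visible transition by an angle of order $(v\Gamma_{\rm eff})^{2/3}$. Here we ask how large $\Df$ itself can be.

The idea behind our answer is that uninformed agents can count. A chain of them stores an integer as a twist, and the turning of one preferred direction can drive logical operations between such chains without any jump. A group wired in this way passes smoothly through exponentially many states before its compromise fails.

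Earlier work gives no sign of such a scale. Mean-field reductions treat conflicts of at most $\pi$~\cite{nabet2009}. Niu~\cite{niu} proved that an attractive network has a unique, stable ground state when the fields at all nodes point into one open hemisphere. Rings of Kuramoto oscillators sustain stable twists, but only of size linear in $N$~\cite{wiley,delabays}. To our knowledge, no superlinear threshold was known. Outside this model, slow cyclic driving can produce subharmonic responses~\cite{ernst} and counting~\cite{kwakernaak}. Continuation paths for game equilibria can encode long computations~\cite{goldberg}. Likharev's parametric quantron~\cite{likharev} performs reversible logic in Josephson circuits, and we borrow its principle of amplifying a weak signal near a pitchfork.

Two features of the decision model prevent a direct transfer of these devices. First, there are no external clocks, biases or repulsive links. There is a single rotating direction, and the group starts in perfect consensus. Second, we show that a compromise branch can never have a subharmonic period, so the threshold cannot be multiplied by cascading independent frequency dividers.

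There are three results. First, we characterize the networks with $\Df<\infty$ and show that they satisfy $\pi\le\Df\le\pi4^N$. Second, we construct unweighted networks of bounded degree with a saddle-node at $\Df\ge2^{cN}$. The largest finite threshold is therefore $2^{\Theta(N)}$. Third, for damping in a fixed positive range, these networks follow their branch up to its last turn at a ramp speed independent of $N$.

\section{Model and energy structure}

\subsection{Structure}

We use the equations of Ref.~\cite{colombo}, without the auxiliary coordinate that has no effect on the headings. Agent $i$ has heading $\theta_i$, momentum $p_i$, damping $\gamma_i>0$ and preference strength $\alpha_i\ge0$. It is a leader if $\alpha_i>0$ and uninformed otherwise. Each leader prefers one of the targets $\phi_A=0$ and $\phi_B=\Delta$. Throughout, the weights $a_{ij}\ge0$ are symmetric, the graph of agents is connected, and each target has a leader.

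We treat the targets as two extra vertices, the \emph{terminals}, with $\theta_A=0$ and $\theta_B=\Delta$. Put $w_{ij}=\kappa a_{ij}$ between agents, where $\kappa>0$ is the alignment gain. Join each leader to its terminal with weight $\alpha_i$. The dynamics is
\begin{equation}\label{eq:model}
\dot\theta_i=p_i,\qquad \dot p_i=-\partial_{\theta_i}V-\gamma_ip_i,\qquad
V(\theta,\Delta)=-\sum_{\{i,j\}}w_{ij}\cos(\theta_i-\theta_j),
\end{equation}
where the sum includes the terminal links. We call an equilibrium \emph{stable} if $\nabla^2V\succ0$. This is equivalent to exponential stability of the linearization.

\subsection{The compromise branch}

At $\Delta=0$ the consensus $\theta=0$ is stable. The \emph{compromise branch} $\theta^*(\Delta)$ is its maximal continuation through stable equilibria. It is unique and odd in $\Delta$, and we write its domain as $(-\Df,\Df)$, with $\Df\le\infty$. We do not reduce $\Delta$ modulo $2\pi$: it is the total angle through which target $B$ has turned.

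The branch ends in a \emph{nondegenerate saddle-node} if it converges to a point where the kernel of $\nabla^2V$ is spanned by one vector $\varphi$, with $\varphi\cdot\partial_\Delta\nabla V\ne0$ and $\nabla^3V[\varphi,\varphi,\varphi]\ne0$.

For example, on a path from $A$ to $B$ with $N+1$ equal links, $\theta_j^*=j\Delta/(N+1)$. The Hessian is $\cos(\Delta/(N+1))$ times a positive definite matrix, so $\Df=(N+1)\pi/2$.

\section{Main results}

We first decide whether a network loses its compromise, and then show how late this can happen. All proofs are in the Supplementary Information (SI).

\subsection{Which networks rupture}

Describe a cut between the terminals by signs $s_i=\pm1$, with $s_A=1$ and $s_B=-1$. Its signed Laplacian is the quadratic form
\[
Q_s(\xi)=\sum_{\{i,j\}}w_{ij}s_is_j(\xi_i-\xi_j)^2,\qquad \xi\in\mathbb R^N,\quad \xi_A=\xi_B=0 .
\]

\subsection*{Theorem 1 (Rupture dichotomy)}
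\emph{If $Q_s$ is positive definite for some cut $s$, then $s$ is the unique cut of minimum weight, $\Df=\infty$, and the headings are $2\pi$-periodic in $\Delta$. Otherwise}
\[
\pi\le\Df\le\pi4^N .
\]

The bound $\Df\ge\pi$ is a mild extension of Niu's theorem~\cite{niu} to agents that feel no field, and we include it for completeness. It explains our use of the accumulated angle. Theorem~2 of Ref.~\cite{colombo} assumes that a rigid two-module system folds at some $\Delta\in(0,\pi)$. That system is Eq.~\eqref{eq:model} with $N=2$, so the assumption cannot hold as stated. The fold does appear when the ramp is continued, and two agents realize every value in $(\pi,3\pi/2)$ (SI, Lemma~A).

The criterion also shows that a sufficiently weak bottleneck prevents rupture. Suppose two connected modules, one containing the leaders of each target, are joined by a cut-set $C$. Let $R_i$ be the effective resistance from agent $i$ to its own terminal once $C$ is deleted. Then
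\begin{equation}\label{eq:bridge}
\sum_{(i,j)\in C}w_{ij}(R_i+R_j)<1\quad\Longrightarrow\quad\Df=\infty .
\end{equation}

\subsection{Exponential postponement of the fold}

The upper bound in Theorem~1 comes from counting all nondegenerate equilibria. The next result shows that a single stable branch can visit exponentially many of them.

\subsection*{Theorem 2 (Exponentially late fold)}
\emph{There are positive constants $c,\kappa,\lambda,D$ with the following property. For every sufficiently large $N$ there is a network of $N$ agents, with gain $\kappa$, with $a_{ij},\alpha_i\in\{0,1\}$ and with degrees at most $D$, whose compromise branch ends in a nondegenerate saddle-node at}
\[
\Df\ge2^{cN}.
\]
\emph{Along the branch, $\nabla^2V\succeq\lambda I$ for $0\le\Delta\le\Df-2\pi$.}

\emph{If weights and degrees are unrestricted, a nondegenerate saddle-node at $\Df\ge2^{cN}$ is also attained with two leaders and $N-2$ uninformed agents.}

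\medskip
The network has three kinds of parts, all made of uninformed agents. \emph{Registers} store integers as twists. \emph{Latches} read some registers and conditionally wind another. \emph{Clocks} turn the near cancellation of the two targets at $\Delta\approx\pi$ into a sequence of control fields.

By symmetry, the second half of each turn replays these fields in reverse, mirrored in the real axis. Our gates respond only to twists of one sign, so the replay does not undo the computation. Each turn advances a counter, and the end of the count triggers a two-agent fold.

\subsection{The postponement at finite ramp speed}

A long static branch would be unobservable if it could be followed only at exponentially small speed. The uniform margin in Theorem~2 rules this out.

\subsection*{Theorem 3 (Tracking at a size-independent speed)}
\emph{Fix $0<\gamma_-\le\gamma_+$. There are $v_0,C>0$, independent of $N$, such that the following holds in the bounded-degree networks of Theorem~2 whenever all $\gamma_i\in[\gamma_-,\gamma_+]$. Under a ramp $\Delta=vt$ with $0<v\le v_0$, the solution starting at $\theta=p=0$ satisfies}
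\[
\max_i\big(|\theta_i(t)-\theta_i^*(vt)|+|p_i(t)|\big)\le Cv\qquad\text{for }0\le vt\le\Df-2\pi .
\]

\section{Discussion}

\subsection{Uninformed agents and the structural threshold}

On a fixed graph, damping leaves $\Df$ unchanged, as Ref.~\cite{colombo} observes. The placement of uninformed agents has a much larger effect. With two leaders, it can remove the fold, put it at an angle linear in $N$, or put it at $2^{cN}$. By Theorem~1, no finite threshold improves on the last of these except in the constant $c$.

The examples also limit what can be learned from relaxation rates. The stability margin stays above a constant for exponentially many turns, and can fall below it only in the last one.

\subsection{Scope and extensions}

Our networks are engineered, and we have not optimized $c$, which is very small. We make no claim about typical animal groups. The word compromise refers here to the stable branch continued from consensus. Its headings need not remain close to one another.

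The best exponential rate remains open, as does the size of $\Df$ on random graphs. Noise and nonreciprocal interactions are also not treated.

\clearpage
\appendix
\section*{Supplementary Information}

\section{Auxiliary results}

We begin with the smallest fold. Its potential is that of the three-junction superconducting loop~\cite{orlando}.

\subsection*{Lemma A}
\emph{Let $N=2$, with one leader for each target, $w_{12}=1$ and $\alpha_1=\alpha_2=\beta\in(1,2)$. The branch ends in a nondegenerate saddle-node. Its position $\Phi_*(\beta)$ decreases continuously from $3\pi/2$ to $\pi$ as $\beta$ goes from $1$ to $2$.}

\medskip\noindent\textit{Proof.}
Parametrize the branch by $\delta=\theta_2-\theta_1$:
\[
\theta_1=\arcsin(\beta^{-1}\sin\delta),\qquad \Delta=\Phi(\delta):=\delta+2\arcsin(\beta^{-1}\sin\delta).
\]
With $\varrho=(\beta^2-\sin^2\delta)^{1/2}$, the Hessian has eigenvalues $\varrho$ and $\varrho+2\cos\delta=\varrho\,\Phi'(\delta)$. On $(0,\pi)$ we have $\Phi''=-2(\beta^2-1)\varrho^{-3}\sin\delta<0$, and $\Phi'(0)>0>\Phi'(\pi)$. So the branch is stable up to the nondegenerate maximum $\Phi_*$ of $\Phi$ on $[0,\pi]$.

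There the kernel is spanned by $(1,-1)$, which is not orthogonal to $\partial_\Delta\nabla V=(0,-\varrho)$. Together with $\Phi''\neq0$, this gives both nondegeneracy conditions. Finally, $\Phi$ is strictly decreasing in $\beta$ on $(0,\pi)$, with maximum $3\pi/2$ at $\beta=1$ and $\pi$ at $\beta=2$. \hfill$\square$

\medskip
The construction for Theorem~2 depends on an integer $k\ge1$. A \emph{constant} is a quantity independent of $k$ and of the continuation parameter $t$. Headings are lifted to $\mathbb R$.

We call a potential $V(x,t)$ \emph{local} if its Hessian has constant bandwidth, and its partial derivatives in $x$ of each positive order are continuous in $(x,t)$ and bounded by constants. Variables are always ordered by their position along the line of registers introduced below. A \emph{track} is a continuous family $x(t)$ of critical points whose Hessians are bounded below by a positive constant.

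The next lemma is a size-independent implicit function theorem, in the spirit of Refs.~\cite{mackay,demko}. It allows a strongly coupled part of an undirected network to drive a weakly coupled part.

\subsection*{Lemma B}
\emph{Let $V(x,t)$ and $V_1(x,y,t)$ be local. Let $x(t)$ be a track of $V$, and let $y(t)$ be a track of $V_1(x(t),\cdot,t)$. The variables $y$ may be absent. Then $\|(\nabla^2V)^{-1}\|_\infty$ is bounded by a constant along $x(t)$. For every sufficiently small constant $\epsilon>0$, the potential $V+\epsilon V_1$ has a track within $O(\epsilon)$ of $(x(t),y(t))$ in the maximum norm. The two agree whenever $(x(t),y(t))$ is still critical. All bounds depend only on the constants in the hypotheses.}

\medskip\noindent\textit{Proof.}
Let $M$ be symmetric with constant bandwidth and $\lambda_-I\preceq M\preceq\lambda_+I$, where $\lambda_->0$. Put $E=I-M/\lambda_+$. Each row of $E^j$ has $O(j+1)$ nonzero entries. By Cauchy--Schwarz,
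\[
\|E^j\|_\infty\le O(\sqrt{j+1})\,(1-\lambda_-/\lambda_+)^j .
\]
The Neumann series therefore bounds $\|M^{-1}\|_\infty$ by a constant.

Critical points of $V+\epsilon V_1$ are the zeros of $G_\epsilon=(\nabla_xV+\epsilon\nabla_xV_1,\nabla_yV_1)$. At $u_0=(x(t),y(t))$, the Jacobian $J=DG_0$ is block triangular with diagonal blocks of the kind just considered. Hence $\|J^{-1}\|_\infty=O(1)$.

We have $G_\epsilon(u_0)=O(\epsilon)$, and $DG_\epsilon-J=O(\epsilon)$ within distance $O(\epsilon)$ of $u_0$. So $u\mapsto u-J^{-1}G_\epsilon(u)$ is a contraction of a ball of radius $O(\epsilon)$ about $u_0$. Its unique fixed point is continuous in $t$. In the Hessian at that point, the $xx$ block is bounded below by a constant, the $yy$ block by a constant times $\epsilon$, and the mixed block is $O(\epsilon)$. Taking the Schur complement gives a lower bound of order $\epsilon$. \hfill$\square$

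\section{Main Theorems}

\subsection*{Theorem 1 (Rupture dichotomy)}

\noindent\textit{Proof.}
\textbf{Step 1: A certificate of optimality.}
We use the standard dual certificate of semidefinite relaxation~\cite{journee}. Put $z_i=e^{\ii\theta_i}$ and $h_i=w_{iA}+w_{iB}e^{\ii\Delta}$, and let $W$ be the weight matrix of the agents. Then $V=-\frac12z^*Wz-\re h^*z$. At an equilibrium there is a real diagonal matrix $\Lambda$ with
\[
Mz=h,\qquad M:=\Lambda-W .
\]
Since $z^*\Lambda z$ is constant on the torus, every other state $z'$ satisfies
\[
V(z')-V(z)=\tfrac12(z'-z)^*M(z'-z).
\]
In particular, the Hessian form is $\xi\mapsto(\xi z)^*M(\xi z)$, with the product $\xi z$ taken entrywise. Two facts follow.

(a) If $M\succ0$, then $z$ is stable and is the unique global minimizer.

(b) If $z$ is real and stable, then $M\succ0$.

\medskip\noindent\textbf{Step 2: Conflicts below $\pi$.}
Let $0<\Delta<\pi$. Replacing each $\im z_i$ by its absolute value does not increase $V$. So some global minimizer has $y:=\im z\ge0$, and $My=\im h$ is nonnegative and nonzero. If $y_i=0$, this equation forces $y_j=0$ at all neighbors of $i$. Connectivity would then give $y=0$, which is impossible. Thus $y>0$, and for real $x\neq0$,
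\[
x^\top Mx=\sum_{i<j}w_{ij}y_iy_j\Big(\frac{x_i}{y_i}-\frac{x_j}{y_j}\Big)^2+\sum_i\frac{\im h_i}{y_i}\,x_i^2>0 .
\]
By (a), the minimizer is unique and stable. The same holds at $\Delta=0$ by (b), and on $(-\pi,0)$ by conjugation. A unique minimizer on a compact space depends continuously on the parameter. It is therefore the compromise branch, and $\Df\ge\pi$.

\medskip\noindent\textbf{Step 3: The periodic case.}
At $\Delta=\pi$, every cut $z=s$ is an equilibrium with Hessian form $Q_s$. Its energy is twice the weight of the cut, minus a constant. If $Q_s\succ0$, then (b) and (a) make $s$ the unique global minimizer, and hence the unique minimum cut. The minimizer is now unique and stable for every real $\Delta$. It forms a $2\pi$-periodic branch.

\medskip\noindent\textbf{Step 4: The remaining case.}
Write $z(\Delta)$ for the branch. Suppose two of the states $z(2\pi j)$ with $|2\pi j|<\Df$ coincide. By uniqueness of continuation, $\Df=\infty$ and there is a least integer $\ell\ge1$ such that $2\pi\ell$ is a period. Then
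\[
z(\pi\ell)=z(-\pi\ell)=\overline{z(\pi\ell)} .
\]
This state is real and stable, so it is the global minimizer. If $\ell$ were even it would be the consensus, and $\pi\ell$ would be a period, contrary to minimality. Thus $\ell$ is odd, and $s=z(\pi\ell)$ is a cut with $Q_s\succ0$.

If no such cut exists, the states $z(2\pi j)$ are therefore distinct nondegenerate equilibria of $V(\cdot,0)$. They are nonsingular solutions of $2N$ equations of degree at most two in the unknowns $\cos\theta_i,\sin\theta_i$. B\'ezout's theorem allows at most $4^N$ of them (compare Ref.~\cite{baillieul}). If $j_*$ is the largest integer with $2\pi j_*<\Df$, then $2j_*+1\le4^N$. By parity, $\Df\le\pi(2j_*+2)\le\pi4^N$. \hfill$\square$

\medskip
{\bf Remark 1.}
Equation~\eqref{eq:bridge} follows from the usual resistance test for signed Laplacians~\cite{zelazo}. Let $\mathcal E(\xi)$ be the positive definite Dirichlet form of the network without $C$. For $(i,j)\in C$ we have $(\xi_i-\xi_j)^2\le(R_i+R_j)\mathcal E(\xi)$. Hence the cut between the modules has $Q_s\succeq\big(1-\sum_Cw_{ij}(R_i+R_j)\big)\mathcal E$.

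\medskip
We reach Theorem~2 through three propositions. The first gives a counter, the second realizes one of its gates, and the third drives all gates with the conflict angle.

A \emph{register} $r$ holds an integer $n_r$. A \emph{gate} has a nonempty set $S$ of control registers, an output register $o\notin S$, and a sign. If $n_r=1$ for all $r\in S$, the gate \emph{fires} and adds $\pm1$ to $n_o$, according to its sign. Otherwise it does nothing. A \emph{round} is a set of gates of the same sign acting on disjoint sets of registers.

\subsection*{Proposition 1 (A counter of constant depth)}
\emph{There is a circuit $F$ on $O(k)$ registers, arranged on a line, consisting of a constant number of rounds of gates of constant diameter. Its gates connect all registers. Two registers are called the source and the alarm. Let $\mathbf e$ be the unit vector of the source, and put}
\[
T=2^{k+1},\qquad n^0=0,\qquad n^j=F(n^{j-1})+\mathbf e\quad(1\le j\le T).
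\]
\emph{Every $n^j$ has entries in $\{0,1\}$. During these $T$ runs, each gate finds its controls in $\{0,1\}$, and all contents are bounded in absolute value by a constant $n_*$. The alarm holds $0$ until the last gate of the last run sets it to $1$.}

\medskip\noindent\textit{Proof.}
Any permutation $g$ of $\{0,1\}^b$ with $g(0)=0$ can be carried out by gates, using $b$ extra registers $y$ that start and end at zero. Following Bennett~\cite{bennett}, perform
\[
y\leftarrow y+g(x),\qquad x\leftarrow x-g^{-1}(y),\qquad x\leftarrow x+y,\qquad y\leftarrow y-x .
\]
Each coordinate of $g$ or $g^{-1}$ is a multilinear integer polynomial without constant term. Each of the four operations is thus a sequence of gates with controls in $\{0,1\}$. For bounded $b$, the number of gates and the intermediate contents are bounded.

Take a source $\mathsf e$, a flag $\mathsf f$, an alarm, bits $\mathsf b_1,\dots,\mathsf b_k$, and wires $\mathsf d_j,\mathsf u_j$ for $1\le j\le k+1$. Describe the state of a block of registers by the set of those holding $1$. The \emph{starter} acts on $\mathsf e,\mathsf f,\mathsf d_1$ by
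\[
\{\mathsf e\}\mapsto\{\mathsf f,\mathsf d_1\},\qquad\{\mathsf e,\mathsf f\}\mapsto\{\mathsf f\}.
\]
For $j\le k$, \emph{cell} $j$ acts on $\mathsf d_j,\mathsf u_j,\mathsf b_j,\mathsf d_{j+1},\mathsf u_{j+1}$ by
\[
\{\mathsf d_j\}\mapsto\{\mathsf d_{j+1}\},\quad
\{\mathsf u_{j+1}\}\mapsto\{\mathsf d_{j+1},\mathsf b_j\},\quad
\{\mathsf u_{j+1},\mathsf b_j\}\mapsto\{\mathsf u_j\},\quad
\{\mathsf b_j\}\mapsto\{\mathsf b_j\}.
\]
Cell $k+1$ acts on $\mathsf d_{k+1},\mathsf u_{k+1}$ by $\{\mathsf d_{k+1}\}\mapsto\{\mathsf u_{k+1}\}$. Every rule also fixes the empty set. The rules are injective, so they extend to permutations. Let $F$ apply the starter, then the odd cells, then the even cells, and finally a gate that adds $\mathsf u_1$ to the alarm. Cells of equal parity act on disjoint blocks, so a constant number of rounds suffices. The displayed rules link all registers of each block, and consecutive blocks overlap.

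The first run does nothing. In the second, the starter raises the flag and puts a token on $\mathsf d_1$. In every later run it only clears the source. From the second run on, the token makes two moves per run, alternating between odd and even cells.

Suppose the token is on $\mathsf d_j$ and $\mathsf b_j,\dots,\mathsf b_k$ are zero. By downward induction on $j$, it reaches $\mathsf u_j$ with those bits restored after $T_j$ moves, where $T_{k+1}=1$ and $T_j=2T_{j+1}+3$. Hence $T_1=2^{k+2}-3$. Run $j\ge2$ makes moves $2j-3$ and $2j-2$, so the token reaches $\mathsf u_1$ in run $2^{k+1}$. \hfill$\square$

\medskip
We now define the \emph{working network}. Let $d$ be a constant bounding both the number of gates at a register and the number of registers in a gate. Put
\[
m=8(n_*+1),\qquad\sigma=\sin(2\pi/m),\qquad K=20d,\qquad H_0=\max(12K,6/\sigma).
\]
A small constant $\mu\le1$ will be fixed in Proposition~2.

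Each register $r$ has an agent, its \emph{head}, with heading $\psi_r$. It is joined to $A$ by a chain of $m$ links of weight $\mu$. Each gate $g$ has an agent, its \emph{latch}, with heading $\chi_g$. It is joined to $A$ by a chain of two links of weight $K$, and to the heads of its registers by unit edges. For now, heads and latches also feel prescribed fields $h_i\in\mathbb C$.

Equal increments along a chain solve the equations of its interior agents. Their Hessian is uniformly positive while the increment stays in a compact subset of $(-\pi/2,\pi/2)$, as it will below. Eliminating them leaves the local potential
\begin{align}
U={}&-\sum_r\big[m\mu\cos(\psi_r/m)+\re(h_re^{-\ii\psi_r})\big]\notag\\
&-\sum_g\big[2K\cos(\chi_g/2)+\re(h_ge^{-\ii\chi_g})\big]-\sum_{r\sim g}\cos(\psi_r-\chi_g).\label{eq:U}
\end{align}
By the Schur complement, such a track of $U$ gives a track of the working network. The content $n_r$ is represented by $\psi_r\approx2\pi n_r$.

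\subsection*{Proposition 2 (One gate)}
\emph{Restrict $U$ to one latch and the heads of its registers $S\cup\{o\}$. Give the latch the field $x+\ii\mu\tau$, where $\tau=(|S|-\frac12)\sigma/3$. Start with $x=H_0$ and all $h_r=H_0$, and proceed as follows.}
\begin{enumerate}
\item[(i)] \emph{Lower the fields of the controls to $2$.}
\item[(ii)] \emph{Lower $x$ to $-K$.}
\item[(iii)] \emph{Lower $h_o$ to $2$, take it once around the boundary of $\{|h|\le2,\ \im h\ge0\}$, and raise it to $H_0$. Go counterclockwise if the gate has sign $+$, and clockwise otherwise.}
\item[(iv)] \emph{Reverse (ii), and then reverse (i).}
\end{enumerate}
\emph{Suppose the gate maps $n$ to $n'$, where both are bounded by $n_*$ and the controls lie in $\{-1,0,1\}$. For every sufficiently small constant $\mu$, there is a track from $(\psi,\chi)=(2\pi n,0)+O(\mu)$ to $(2\pi n',0)+O(\mu)$. Along it $|\chi|\le3\pi/4$, and each $\psi_r$ is within $9\pi/8$ of $2\pi n_r$ or of $2\pi n'_r$.}

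\medskip\noindent\textit{Proof.}
There are finitely many cases, each on a compact parameter interval. It therefore suffices to find a continuous path of nondegenerate minima.

\medskip\noindent\textbf{Step 1: Elimination of the heads.}
In all regions used below, $|h_r+e^{\ii\chi}|\ge1/\sqrt2$. For $\mu=0$ and fixed $\chi$, head $r$ has the nondegenerate minimum $\psi_r^0=\arg(h_r+e^{\ii\chi})$. We lift it continuously, starting from $2\pi n_r$. For small $\mu$, the implicit function theorem eliminates the heads. What remains is a potential $P=P_0+\mu P_1+O(\mu^2)$ for $\chi$, with the error measured in $C^2$, where
\begin{align*}
P_0&=-2K\cos(\chi/2)-x\cos\chi-\sum_r|h_r+e^{\ii\chi}|,\\
P_1&=-m\sum_r\cos(\psi_r^0/m)-\tau\sin\chi .
\end{align*}
Nondegenerate minima of $P$ give nondegenerate minima of $U$.

\medskip\noindent\textbf{Step 2: Reading the controls.}
In stage (i), $P_0$ is even and $P_0''(0)>0$. So $P$ has a nondegenerate minimum $\chi=O(\mu)$. At the end of that stage, and throughout (ii), we have $P_1'(0)=-f$ with
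\[
f=\frac\sigma3\Big(|S|-\frac12-\sum_{r\in S}n_r\Big)-\frac{\sin(2\pi n_o/m)}{H_0+1}.
\]
The first term has absolute value at least $\sigma/6$, and the second is smaller. Hence $f<0$ if the gate fires and $f>0$ otherwise, whatever $n_o$ may be. Stage (i) ends at $\chi=\mu f/P_0''(0)+O(\mu^2)$, which has the sign of $f$.

\medskip\noindent\textbf{Step 3: Amplification without a fold.}
Consider stage (ii) with $f>0$. The case $f<0$ follows by $\chi\mapsto-\chi$. Define
\[
\mathcal W[P]=P''\sin\chi-P'\cos\chi=\sin^2\chi\,\big(P'/\sin\chi\big)' .
\]
Every term of
\[
\frac{P_0'}{\sin\chi}=\frac{K}{2\cos(\chi/2)}+x+\sum_r\frac{h_r}{|h_r+e^{\ii\chi}|}
\]
is nondecreasing on $(0,\pi)$. The first term alone gives $\mathcal W[P_0]\ge K\sin^3(\chi/2)$. Also $\mathcal W[P_1](0)=f>0$. Thus $\mathcal W[P]\ge\mu f/2-O(\mu^2)$ on a fixed interval $[0,\chi_0]$, while $\mathcal W[P_0]$ dominates on $[\chi_0,3\pi/4]$. For small $\mu$ we obtain $\mathcal W[P]>0$ on $[0,3\pi/4]$.

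Moreover $P'(0)<0$. Since $x\ge-K$ and $2\cos(3\pi/8)<1$, also $P'(3\pi/4)>0$. So $P'$ has exactly one zero in $(0,3\pi/4)$, and there $P''=\mathcal W[P]/\sin\chi>0$. This zero continues the path through stage (ii).

\medskip\noindent\textbf{Step 4: Writing the output.}
Let $I=[\pi/2,3\pi/4]$. For $x=-K$, the first two terms of $P_0$ have derivative $K(\sin(\chi/2)-\sin\chi)$. This is below $-0.29K$ at $\pi/2$ and above $0.21K$ at $3\pi/4$. Its derivative exceeds $0.19K$ on $I$.

During (iii), each $h_r$ is real or has modulus $2$, so $|h_r+e^{\ii\chi}|\ge1/\sqrt2$ on $\pm I$. The first two derivatives of $|h_r+e^{\ii\chi}|$ in $\chi$ are then bounded by $1$ and $1+\sqrt2$. There are at most $d=K/20$ such terms. For small $\mu$, the potential $P$ is therefore strictly convex with an interior minimum on each of $I$ and $-I$, throughout (iii). By the uniqueness in Step~3, our path enters (iii) at the minimum in $-I$ if the gate fires, and in $I$ otherwise.

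For $\chi\in-I$, the point $-e^{\ii\chi}$ lies inside the half-disc. Along the loop, $\psi_o^0$ then changes monotonically by $\pm2\pi$. For $\chi\in I$ we have $\im(h_o+e^{\ii\chi})>0$, so $\psi_o^0-2\pi n_o$ stays in $(0,\pi)$ and returns to its initial value. In both cases the lifts now correspond to $n'$.

The sign of $f$ has not changed. Stage (iv) is therefore covered by Steps~3 and~2 applied to $n'$. The bounds on the angles follow from $\psi_r=\psi_r^0+O(\mu)$. \hfill$\square$

\subsection*{Proposition 3 (One run per turn)}
\emph{There is a network \eqref{eq:model} with $O(k)$ agents, a local potential and $\alpha_i\in\{0,1\}$, whose compromise branch is a track on $[0,2\pi T]$. Its alarm chain is attached to a leader. The heading $\Psi(\Delta)$ of the alarm head relative to that leader satisfies}
\begin{equation}\label{eq:Psi}
\Psi\le\tfrac{5\pi}4\ \text{ on }[0,2\pi(T-1)],\qquad
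\Psi\ge-\tfrac{5\pi}4\ \text{ on }[0,2\pi T],\qquad
\Psi(2\pi T)\ge\tfrac{7\pi}4 .
\end{equation}

\noindent\textit{Proof.}
We apply Lemma~B a constant number of times, keeping the total displacement of each heading below $\pi/16$.

\medskip\noindent\textbf{Step 1: Locked states.}
Call the fields \emph{locking} if all satisfy $|h_i|\ge H_0/2$ and $\arg h_i\in[0,\pi/2]$, except that the argument at the source head may lie in $[0,\pi]$. Given contents $n$, consider the box
\[
|\psi_r-2\pi n_r-\arg h_r|\le\pi/4,\qquad|\chi_g-\arg h_g|\le\pi/4 .
\]
Here $|h_i|\ge6K$. The other terms of $U$ contribute at most $K+d$ to a gradient component, and at most $K$ to an absolute row sum of the Hessian. So the Hessian is uniformly positive on the box, by diagonal dominance, and the gradient points outward on every face.

The box thus contains exactly one critical point, the \emph{locked state} with contents $n$. Since $(K+d)/(6K)<\sin(\pi/8)$, it lies within $\pi/8$ of the center. Along any path of locking fields, the locked states form a track.

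\medskip\noindent\textbf{Step 2: A program of fields.}
To execute a round, run the protocol of Proposition~2 on all its gates simultaneously. Give the other latches fields $H_1+\ii\mu\tau_g$, and give the other heads the field $H_0$. From the field of each active head, subtract the number of inactive latches adjacent to it.

If the inactive latches are frozen at $\chi=0$, then $U$ splits into isolated gates and isolated locked heads. Apply Lemma~B with $V=-\sum_{\rm inactive}\cos\chi_g$ and $\epsilon=1/H_1$, letting $V_1$ be the rest of $U$. For a large constant $H_1$, we get a track that executes the round. At both ends the fields are locking and the track lies in the corresponding box. So it starts and ends in locked states.

Begin with all real parts equal to $H_0$. Join the rounds by linear changes of the real parts, which keep the fields locking, and then return all real parts to $H_0$. Finally, move the source field from $H_0$ to $-H_0$ along the upper semicircle. This program does not depend on the contents. It carries the locked state with contents $n$ to the one with contents $F(n)$, both for $n=n^{j-1}$ and for $n=-n^j$, where $1\le j\le T$. In the second case no gate fires, so $F(-n^j)=-n^j$.

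By Lemma~B, these tracks survive any uniformly small change of the fields. Cut each linear stage into a constant number of short pieces. In each piece, first move the decreasing fields along small upper semicircles, and then the increasing ones. All gates of a round have the same sign, so their large semicircles have the same direction. Within any prescribed constant accuracy, the program therefore takes the form
\begin{equation}\label{eq:program}
h_i(t)=a_i+\ii b_i+\sum_{\ell=1}^Lr_{i\ell}\,c_\ell(t),\qquad a_i\in\mathbb R,\quad b_i,r_{i\ell}\ge0 .
\end{equation}
Here $L$ and the coefficients are bounded by constants, and $b_i=0$ at heads. The unit vectors $c_1,\dots,c_L$ traverse the upper semicircle one after another, each from $1$ to $-1$ or from $-1$ to $1$.

\medskip\noindent\textbf{Step 3: Clocks.}
Write $z_A=1$, $z_B=e^{\ii\Delta}$ and $\sgn z=z/|z|$. For a small $\delta>0$, define
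\[
x_0=\sgn\big((1-\delta^\ell)z_A+z_B\big),\qquad x_{j+1}=\sgn(2x_j+z_A).
\]
The arguments of $\sgn$ have modulus at least $\delta^\ell$ for every real $\Delta$. For $\Delta\in[0,\pi]$, each $x_j$ lies on the upper arc from $z_A$ to $z_B$.

Put $\Delta^{(\ell)}=\pi-\delta^{\ell+1/2}$, and note that $z_A+z_B=2\cos(\Delta/2)e^{\ii\Delta/2}$. For small $\delta$, it follows that $\arg x_0\in[0,2\pi/3]$ on $[0,\Delta^{(\ell-1)}]$, and that $x_0=-1+O(\delta^{1/2})$ on $[\Delta^{(\ell)},\pi]$.

The map $x\mapsto\sgn(2x+1)$ fixes $-1$, and its iterates converge to $1$ uniformly on the arc $[0,2\pi/3]$. Given $\eta>0$, first choose $j_0$ large and then $\delta$ small. Then $x_{j_0}$ is within $\eta$ of $z_A$ before $\Delta^{(\ell-1)}$, and within $\eta$ of $z_B$ after $\Delta^{(\ell)}$. Exchanging $A$ and $B$ gives the clock $z_B\overline{x_{j_0}}$, which passes from $z_B$ to $z_A$. Let $\tilde c_\ell$ be whichever has the direction of $c_\ell$.

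Also put $\nu=\sgn(z_A+(1-\delta^{L+1})z_B)$, which always has positive real part. Reducing $\delta$ if necessary, $\nu$ is within $\eta$ of $\ii$ on $[\Delta^{(0)},\Delta^{(L)}]$, and $z_B$ is within $\eta$ of $-1$ on $[\Delta^{(0)},\pi]$. With $a_i^\pm=\max(\pm a_i,0)$, define
\begin{equation}\label{eq:actual}
\tilde h_i(\Delta)=a_i^+z_A+a_i^-z_B+b_i\nu+\sum_\ell r_{i\ell}\,\tilde c_\ell .
\end{equation}
All coefficients are nonnegative, so these fields lie in the closed upper half-plane for $\Delta\in[0,\pi]$. They are $2\pi$-periodic and satisfy $\tilde h(-\Delta)=\overline{\tilde h(\Delta)}$. For small $\eta$, the half turn $[0,\pi]$ splits into three parts.

On $[0,\Delta^{(0)}]$ we have $\tilde h_i=H_0+q_i(1+z_B)+b_i\nu+O(\eta)$. Here $q_i\ge0$ is the sum of $a_i^-$ and the coefficients of the clocks that start at $z_B$. These fields are locking.

On $[\Delta^{(\ell-1)},\Delta^{(\ell)}]$, the clock $\tilde c_\ell$ is within $O(\eta)$ of a continuous path in the upper semicircle from one end to the other. The remaining clocks are within $O(\eta)$ of their resting values. Hence $\tilde h(\Delta)=h(t(\Delta))+O(\eta)$ on $[\Delta^{(0)},\Delta^{(L)}]$, for a continuous function $t(\Delta)$ running from the start of the program \eqref{eq:program} to its end. It need not be monotone. Lemma~B gives a track on this interval. Its endpoints lie in the boxes of Step~1, and so are locked states.

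On $[\Delta^{(L)},\pi]$ we have $\tilde h_i=\pm H_0+b_i\nu+O(\eta)$, with the minus sign only at the source. These fields are again locking.

\medskip\noindent\textbf{Step 4: A full turn.}
Let $X(n)$ and $Y(n)$ be the locked states at $\Delta=0$ and $\Delta=\pi$. The fields are real at both points. At $\Delta=\pi$, the box of the source head is centered at an odd multiple of $\pi$. Therefore
\[
-X(n)=X(-n),\qquad -Y(n)=Y(-n-\mathbf e).
\]
Steps~2 and~3 give a track on $[0,\pi]$ from $X(n^{j-1})$ to $Y(F(n^{j-1}))=Y(n^j-\mathbf e)$. They also give a track $u(\Delta)$ from $X(-n^j)$ to $Y(-n^j)$.

By the symmetry of the fields, $-u(2\pi-\Delta)$ is a track on $[\pi,2\pi]$. It runs from $Y(n^j-\mathbf e)$ to $X(n^j)$. One turn thus carries $X(n^{j-1})$ to $X(n^j)$. Concatenating the turns gives a track on $[0,2\pi T]$ that starts at $X(0)=0$.

\medskip\noindent\textbf{Step 5: Replacing fields by agents.}
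Restore the interior agents of the chains. Give each head and latch private copies of the signals that occur with nonzero coefficient in \eqref{eq:actual}, with one agent for each $x_j$ and one for $\nu$. An agent with potential $-\re(\zeta e^{-\ii\theta})$ has the track $e^{\ii\theta}=\sgn\zeta$, provided $|\zeta|$ is bounded below by a constant.

First apply Lemma~B with the agents $x_{j_0}$ and $\nu$ as the strong part and the working network as the weak part. The signals $x_{j_0-1}$ are still treated as prescribed. Then take the agents $x_{j_0-1}$ as the strong part and everything built so far as the weak part. Continue back to $x_0$. Each application multiplies the existing weights by a small constant. All interactions are now undirected cosine links with nonnegative weights.

Finally, route every link to a terminal through its own new leader of strength $1$. Apply Lemma~B once more, with these leaders as the strong part. All other agents are then uninformed, and the graph is connected. At $\Delta=0$ the consensus stays critical at every application, so the final track is the compromise branch.

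The angle bounds in Proposition~2 and Step~1, together with the behavior of the alarm in Proposition~1, give \eqref{eq:Psi}. \hfill$\square$

\subsection*{Theorem 2 (Exponentially late fold)}

\noindent\textit{Proof.}
We attach a copy of Lemma~A to the alarm, and then remove the weights.

\medskip\noindent\textbf{Step 1: Choosing the fold.}
Start from the network of Proposition~3, with potential $V(x,\Delta)$. Implicit differentiation and the inverse bound of Lemma~B show that the first three derivatives of $\Psi$ are bounded by constants.

Let $\Delta_0=2\pi(T-1)$, and let $\Delta_1$ be the first point after $\Delta_0$ at which $\Psi(\Delta)-(\Delta-\Delta_0)/32=4\pi/3$. By \eqref{eq:Psi}, it exists and is at least a constant distance from both ends of $[\Delta_0,2\pi T]$. Moreover,
\begin{equation}\label{eq:trans}
\Psi(\Delta_1)\in\big[\tfrac{4\pi}3,\tfrac{4\pi}3+\tfrac\pi{16}\big],\qquad
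\Psi(\Delta)\le\Psi(\Delta_1)-\tfrac1{32}(\Delta_1-\Delta)\ \text{ on }[\Delta_0,\Delta_1].
\end{equation}
In particular $\Psi'(\Delta_1)\ge1/32$. Choose $\beta$ with $\Phi_*(\beta)=\Psi(\Delta_1)$. It lies in a fixed compact subset of $(1,2)$.

Consider the system of Lemma~A with conflict $\Psi(\Delta)$. By \eqref{eq:Psi} and \eqref{eq:trans}, its branch is stable on $[0,\Delta_1)$, uniformly so outside any fixed neighborhood of $\Delta_1$. It ends at $\Delta_1$ in a saddle-node. The nonzero eigenvalue and both nondegeneracy coefficients there are bounded away from zero by constants.

\medskip\noindent\textbf{Step 2: Attaching the fold.}
Join the alarm head to the leader of its chain by a new path through two uninformed agents $y=(y_1,y_2)$, with weights $\epsilon\beta,\epsilon,\epsilon\beta$. Then round every weight between agents up to a multiple of $\kappa:=\epsilon^2$. The potential becomes $V+\epsilon V_1+\epsilon^2V_2$, where $V_1$ describes the new path and $V_2$ is local with weights in $[0,1]$.

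Apply Lemma~B with $(y,\Delta)$ as the parameter. It solves the equations of the old agents by $x=x(y,\Delta,\epsilon)$. For fixed $V_2$, implicit differentiation bounds the derivatives of this map up to order three by constants, in the maximum norm. The two remaining equations are $\nabla_yV_1+\epsilon\nabla_yV_2=0$. As functions of $(y,\Delta)$, they differ by $O(\epsilon)$ in $C^2$ from those of Step~1.

A nondegenerate saddle-node and the stable branch leading to it persist under $C^2$-small perturbations~\cite{kuznetsov}. The admissible size depends only on the bounds in Step~1. So for a small constant $\epsilon$, the compromise branch ends in a nondegenerate saddle-node at some $\Df\in(\Delta_0,\Delta_0+2\pi)$. On $[0,\Delta_0]$, both the $xx$ block of the Hessian and its Schur complement are bounded below by positive constants. The branch is therefore a track on that interval.

\medskip\noindent\textbf{Step 3: Removing the weights.}
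We use the familiar replacement of vertices by cliques; see, for example, Ref.~\cite{townsend}. At this point $w_{ij}=\kappa a_{ij}$, with integers $a_{ij}$ whose row sums are at most a constant $d_*$. Fix an integer $q\ge2d_*+2/\kappa$. Replace each agent by a clique of $q$ copies with the same preference. Replace each edge by a simple $a_{ij}$-regular bipartite graph between the two cliques.

States that are constant on cliques obey the old equations. At such a state, the Hessian preserves the vectors that are constant on cliques, and acts on them as the old Hessian. On their orthogonal complement, the clique edges contribute $\kappa qI$. All other terms have norm at most $2\kappa d_*+1$, so the Hessian is at least $I$ there. The branch, its saddle-node and a constant stability margin are thus preserved.

\medskip\noindent\textbf{Step 4: Size.}
The network has between $k$ and $C_0k$ agents, for a constant $C_0$. Given $N\ge C_0$, take $k=\lfloor N/C_0\rfloor$. Add uninformed leaves, at most $2C_0$ per agent, to reach $N$ agents. In the variables $\theta_{\rm leaf}-\theta_{\rm parent}$ the leaves decouple, so they change the margin by at most a constant factor and do not affect the fold. Finally,
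\[
\Df>2\pi(2^{k+1}-1)\ge2^{N/C_0}.
\]

For the last assertion of the theorem, route all terminal links in Step~5 of Proposition~3 through just two leaders. For fixed $k$ every potential is local, so that step and Steps~1 and~2 above apply with $\epsilon$ depending on $k$. Omit Step~3, and add leaves as before. \hfill$\square$

\subsection*{Theorem 3 (Tracking at a size-independent speed)}

\noindent\textit{Proof.}
Constants may now depend on $\gamma_\pm$. For $0\le\Delta\le\Df-2\pi$, let $\mathcal H$ be the Hessian on the branch, and put
\[
\Gamma=\mathrm{diag}(\gamma_i),\qquad
\mathcal A(\Delta)=\begin{pmatrix}0&I\\-\mathcal H&-\Gamma\end{pmatrix}.
\]

\noindent\textbf{Step 1: Decay in the maximum norm.}
Fix $\Delta$. For a small constant $\epsilon$, the function $E=\frac12|p|^2+\frac12\xi^\top\mathcal H\xi+\epsilon\,\xi^\top p$ is comparable to $|\xi|^2+|p|^2$. Along the linear flow,
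\[
\dot E=-p^\top\Gamma p+\epsilon|p|^2-\epsilon\,\xi^\top\mathcal H\xi-\epsilon\,\xi^\top\Gamma p\le-2c_1E
\]
for a constant $c_1\in(0,1)$. Hence $\|e^{t\mathcal A}\|_2=O(e^{-c_1t})$.

Both $\|\mathcal A\|_2$ and $\|\mathcal A\|_\infty$ are bounded. So $e^{t\mathcal A}$ is within $e^{-t}$, in both norms, of its Taylor polynomial of some degree $O(t+1)$. By locality, that polynomial has $O(t+1)$ nonzero entries in each row. Thus $\|e^{t\mathcal A}\|_\infty=O(\sqrt{t+1}\,e^{-c_1t})$. Fix a constant $t_0$ with $\|e^{t_0\mathcal A}\|_\infty\le\frac12$.

\medskip\noindent\textbf{Step 2: The ramp.}
By Lemma~B, $\partial_\Delta\theta^*=-\mathcal H^{-1}\partial_\Delta\nabla V$ is bounded in the maximum norm. So $\mathcal A(\Delta)$ is uniformly Lipschitz in that norm, and $u=(\theta-\theta^*(vt),p)$ satisfies
\[
\dot u=\mathcal A(vt)u+O\big(v+\|u\|_\infty^2\big).
\]
Suppose $v$ and $\|u(t)\|_\infty$ are small. Gronwall's inequality gives $\|u\|_\infty=O(v+\|u(t)\|_\infty)$ for a further time $t_0$, or until the end of the interval. Freezing $\mathcal A$ at time $t$ and applying Duhamel's formula gives
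\[
\|u(t+t_0)\|_\infty\le\tfrac12\|u(t)\|_\infty+C_1\big(v+\|u(t)\|_\infty^2\big).
\]
Since $u(0)=0$, induction yields $\|u(jt_0)\|_\infty\le4C_1v$ for all $v$ below a constant $v_0$. The Gronwall bound covers the intermediate times. \hfill$\square$

\end{document}
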